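# One Guess Does Not Scale: The Phase Transition and Hardness of Random Sudoku

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can solve random $9\times9$ Sudoku by trial and error, helped by the fact that almost every such puzzle yields to the basic rules plus one correct guess. We prove that this is a small-board phenomenon. On $N\times N$ boards, the same generator produces puzzles that need $\Omega(N^{5/3})$ correct guesses, however the guesses are chosen. These puzzles also contain $\Omega(N^{5/3})$ wrong moves, each of which takes $2^{\Omega(N^{1/6})}$ steps to refute, even with clause learning. Both results rest on locating the phase transition of puzzles with random holes. A uniformly random Sudoku board is almost entirely determined by its clues up to $2.66N^{5/3}$ holes, and has exponentially many completions beyond $2.72N^{5/3}$. For Latin squares, the classical *quasigroup with holes* benchmark, the corresponding bounds are $2.48N^{3/2}$ and $2.72N^{3/2}$.

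## 1 Introduction

Sudoku is a standard test of whether neural networks can carry out combinatorial search. Giannoulis, Pantis and Tzamos [GPT25] train a Transformer to apply the basic rules, guess when they stall, and backtrack from contradictions. They introduce a natural generator of random puzzles and find that about 99.8% of its outputs have a *backdoor* consisting of one move. This reduces efficient search to a Min-Sum Set Cover problem, and they ask how the approach extends to deeper guessing.

In this work, we ask how deep the guessing must go as the board grows, and whether backtracking can still repair mistakes. Worst-case NP-completeness [YS03] answers neither question, because it says nothing about this distribution. We prove that polynomially many guesses are necessary and that a single mistake can cost stretched-exponential time.

A Latin square of order $N$ is an $N\times N$ array in which each row and column contains each of $N$ digits once. For Sudoku, $N=n^2$ and the same condition applies to the $n\times n$ boxes. A row of boxes is a *band*, and a column of boxes is a *stack*.

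The typical difficulty of these puzzles has long been studied experimentally. Achlioptas, Gomes, Kautz and Selman [AGKS00] proposed erasing random cells from a random Latin square. They observed a transition in the fraction of determined cells, together with a peak in solver time, and fitted its location by the scale $N^{1.55}$. Similar transitions have been reported for Sudoku [ABF+11, PL18]. To our knowledge, neither their location nor average-case hardness had been proved.

Closer to our methods, [ATSZ22] analyze planted matchings in random hypergraphs by the cavity method, and [VY26] give rigorous recovery results. Sudoku is also a planted matching problem, but its wrong moves are far from independent. They are all determined by the board and the holes, and they cluster inside rows, boxes and digits.

## 2 Methodology

**Moves and rules.** A *move* $(i,j,s)$ writes digit $s$ in cell $(i,j)$. It meets one *constraint* in each of $k$ *roles*:

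1. the cell $(i,j)$;
2. digit $s$ in row $i$;
3. digit $s$ in column $j$;
4. for Sudoku only, digit $s$ in the box of $(i,j)$.

Thus $k=3$ for Latin squares and $k=4$ for Sudoku. A *board* $L$ is a set of moves meeting every constraint exactly once. The *owner* of a constraint is the cell whose move in $L$ meets it.

The puzzle $(L,U)$ leaves the cells of $U$ blank. Its *candidates* are the moves whose constraints are all owned by cells of $U$. The *rules* play a move whenever it is the only candidate for some constraint. These are exactly the four rules of [GPT25]. A *backdoor* is a set of cells such that the rules finish the puzzle once those cells are filled correctly. A cell is *ambiguous* if some solution differs from $L$ there.

**Puzzle generation.** Throughout, $L$ is a uniformly random board. The generator of [GPT25] visits the cells in uniformly random order and erases each one unless this creates a second solution. We call its output a *generated Sudoku*.

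In the *random holes* model, the blank set $R$ contains each cell independently with probability $p$. We write
$$c=Np^{k-1},\qquad m=pN^2,$$
and keep $c$ fixed as $N\to\infty$. "Whp" means with probability tending to one.

**Proof strategy.** The generator refuses to erase only ambiguous cells. We show that there are few of these until $c$ is nearly 19, so a generated Sudoku has almost all the holes of the model with $c=18$. These holes already contain a large region where the rules cannot act. The region survives a linear number of adversarial guesses, and wrong moves inside it create no local contradiction.

**Summary of contributions.**

- **The phase transition.** We determine its exponent, and its constant to within 2% for Sudoku and 10% for Latin squares.
- **Hardness of trial and error.** We prove unconditional lower bounds on backdoor size and on the cost of a wrong guess.
- **A transfer principle.** We show that a sparse sample of a uniformly random board is close in relative entropy to independent random moves.

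## 3 Random holes – the phase transition

Let $\alpha_k\in(0,1)$ solve $1-\alpha=e^{-(k-1)\alpha}$, and define
$$c_{\rm rule}=\min_{\lambda>0}\frac{\lambda}{(1-e^{-\lambda})^{(k-1)^2}},\qquad c_{\rm uniq}=\frac{e^{(k-1)\alpha_k}}{\alpha_k^{k-2}}.$$
These are approximately $3.51$ and $6.18$ for Latin squares, and $4.61$ and $18.99$ for Sudoku.

**Theorem 3.1.** *In the random holes model, the following hold whp.*

1. *If $c<c_{\rm rule}$, the rules fill all but $o(m)$ holes.*
2. *If $c<c_{\rm uniq}$, only $o(m)$ holes are ambiguous.*
3. *If $c>e^{k-1}$, there are at least $(c/e^{k-1}-o(1))^m$ solutions, and $\Omega(m)$ holes are ambiguous.*

**Table 1:** Theorem 3.1 in terms of the number of holes.

| Board | Rules almost suffice below | Almost unique below | Exponentially many solutions above |
|---|---|---|---|
| Latin square | $1.87N^{3/2}$ | $2.48N^{3/2}$ | $2.72N^{3/2}$ |
| Sudoku | $1.66N^{5/3}$ | $2.66N^{5/3}$ | $2.72N^{5/3}$ |

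In particular, the asymptotic exponent of the transition observed in [AGKS00] is $3/2$. The proof occupies Appendices B–E.

## 4 Beyond one guess – backdoors and backtracking

**Theorem 4.1.** *There is $\delta>0$ such that whp every backdoor of a generated Sudoku has more than $\delta N^{5/3}$ cells.*

A policy with smaller guessing depth therefore never succeeds, whatever its architecture or loss function.

To measure the cost of mistakes, encode a puzzle with one Boolean variable per move. Each constraint contributes an at-least-one clause and pairwise at-most-one clauses, and each filled cell contributes a unit clause. When Depth-First Search (DFS) or a standard clause-learning solver rules out a guess, it produces a resolution refutation whose size is at most $\mathrm{poly}(N)$ times its running time [BKS04].

**Theorem 4.2.** *There is $\delta>0$ with the following property. Call a wrong candidate a* trap *if, once it is played, every resolution refutation of the current puzzle has at least $2^{\delta N^{1/6}}$ clauses. Whp, a generated Sudoku satisfies the following.*

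1. *After at most $\delta N^{5/3}$ correct guesses and any rule applications, at least $N^{5/3}$ blank cells have two traps each.*
2. *Every sequence of correct guesses and rule applications that completes the board includes at least $\delta N^{5/3}$ guesses at cells that have two traps at that moment.*
3. *DFS that selects cells by any method, and then tries their candidates in uniformly random order, takes $2^{\Omega(N^{1/6})}$ steps with probability at least $1-3^{-\delta N^{5/3}}$.*

Part 2 applies to learned guessers too. To finish quickly, a guided DFS must rank the correct digit above every trap on $\Omega(N^{5/3})$ occasions, without a single failure. Both theorems are proved in Appendices F and G.

**Remark 4.1.** A uniquely solvable $9\times9$ puzzle has at most 64 holes [MTC14], which corresponds to $c\le4.44<c_{\rm rule}$. This is only a heuristic comparison at $N=9$, but it suggests why so little guessing is needed there.

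## 5 Summary, limitations and future work

The generator of [GPT25] keeps erasing well past the point where simple deduction fails. On large boards, its puzzles defeat shallow guessing and make backtracking prohibitively expensive.

Our results are asymptotic, and the constant $\delta$ is very small. We do not close the gap between $c_{\rm uniq}$ and $e^{k-1}$, and we prove hardness only for Sudoku. We conjecture that the exponent $1/6$ in Theorem 4.2 can be raised to $5/3$. Finally, we do not exclude an efficient guesser that avoids every trap. Excluding all polynomial-time solvers would imply $\mathrm P\ne\mathrm{NP}$.

## A Related work

**Sudoku and planted matchings.** Backdoors were introduced in [WGS03]. Most large Sudoku boards require many clues [EZ26], and [PT26] studies depth of deduction in an analogue of Sudoku on random graphs. The recursion behind $c_{\rm rule}$ appears for independent hyperedges in [ATSZ22, VY26]. Our stuck sets are the stopping sets of coding theory.

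**Proof techniques.** Appendix C exploits the tightness of the entropy bound of [LL14]. Kwan [Kwa20] proved an earlier transfer theorem for random designs, which applies to events of much smaller probability. Appendix G adapts the restriction and width methods of [BP96, BW01], with a degree-two path argument of the kind used in [MS07]. The model of arbitrary variable selection with random values comes from [AHI05].

## B Local structure

In this appendix, $L$ is any fixed board. For Latin squares, read $n=1$.

A *decoy* is a move outside $L$. Its *cells* are the owners of its constraints, and it *lies in* $U$ if all its cells do. We view decoys as hyperedges on cells. A set $U$ is *$j$-stuck* if each constraint owned by a cell of $U$ is met by at least $j$ decoys lying in $U$. The rules cannot fill a cell of a 1-stuck set while the whole set is blank.

A *digit class* consists of the $N$ cells carrying one digit. Its intersections with bands and stacks are *band classes* and *stack classes*, each of size $n$. Any two cells of a move share a *line*, whose type depends on their roles:

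| Roles | 1,2 | 1,3 | 2,3 | 1,4 | 2,4 | 3,4 |
|---|---|---|---|---|---|---|
| Line | row | column | digit class | box | band class | stack class |

Latin squares have only the first three types. We use three elementary facts.

- **(F1)** Fix a constraint in role $a$ with owner $x$. Let $\ell$ be the line of type $\{a,b\}$ through $x$. Among the $N$ moves meeting the constraint, each cell of $\ell$ occurs in role $b$ exactly $N/|\ell|$ times.
- **(F2)** A decoy has $k$ distinct cells, unless its role-4 cell equals its role-2 or role-3 cell. Such a *degenerate* decoy has three cells. At most $2n$ degenerate decoys meet any constraint.
- **(F3)** Two distinct cells lie in $O(n)$ decoys, of which $O(1)$ are degenerate. Three distinct cells lie in at most one decoy.

For the last claim, the role-1 cell is the only cell of a decoy $(i,j,s)$ that does not carry $s$. If all three cells carry $s$, their bands and stacks identify their roles.

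**Lemma B.1.** *Whp, $R$ has the following properties.*

- **(R1)** *Every line $\ell$ contains $(1+o(1))p|\ell|$ cells of $R$.*
- **(R2)** *For each constraint and any $i\le k-2$ other roles, at most $4Np^i$ nondegenerate decoys meeting it have their cells in those roles in $R$.*
- **(R3)** *At most $mN^{-1/7}$ degenerate decoys lie in $R$.*
- **(R4)** *For all unions of lines $V,V'$, we have $|R\cap V\cap V'|=p|V\cap V'|+o(m)$.*
- **(R5)** *Any two rows of a Latin square share at most $Q=2Np^2+\ln^2N$ blank columns. Any two Sudoku boxes share at most $Q$ erased digits.*

*Proof.* (R1), (R4) and (R5) follow from Chernoff and union bounds, as there are only $o(m)$ lines. The expectation in (R3) is $O(mnp^2)=O(mN^{-1/6})$, so Markov's inequality applies.

For $i\le1$, (R2) follows from (F1) and (R1). Let $i=2$. If both relevant lines have size $n$, the two cells determine the decoy, giving at most $(2pn)^2$ choices. Otherwise, distinct decoys have distinct cells in one of the two roles. For nondegenerate decoys, the two roles use disjoint sets of cells. Expose the other role first, leaving at most $2pN$ decoys, and apply Chernoff's bound again. ∎

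In the *Poisson tree*, each of the $k$ constraints of each cell has an independent $\mathrm{Poisson}(c)$ number of child decoys. Each child decoy has $k-1$ new cells. The *$r$-ball* of a cell $x\in R$ consists of the decoys in $R$ that contain a cell at distance less than $r$ from $x$.

**Lemma B.2.** *Let $T$ be an outcome of the Poisson tree to depth $r$, with probability $P(T)$. Whp, $(P(T)+o(1))m$ cells of $R$ have an $r$-ball isomorphic to $T$, respecting roles.*

*Proof.* Condition on the root being in $R$. Embed $T$ one decoy at a time, requiring that each has $k-1$ new cells and that the embedded cells contain no additional decoy. We claim that there are $N-O(n)$ choices for each decoy $w$, attached at a cell $x$.

Facts (F2) and (F3) handle repeated cells. An additional decoy with exactly one new cell has $O(1)$ possibilities, each excluding $O(n)$ choices of $w$. In Sudoku, one with two new cells has $O(n)$ possibilities, each excluding at most one choice, and one with three new cells would equal $w$. In a Latin square, an additional decoy with two new cells requires an old cell $z\ne x$ collinear with both. The new cells range over two lines through $x$, and $z$ lies off one of them, so this excludes $O(1)$ choices.

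Condition on an embedding lying in $R$. The other decoys meeting any one of its constraints each lie in $R$ with probability $o(1)$, and these probabilities sum to at most
$$Np^{k-1}+O(np^{k-2})+O(p)=c+o(1).$$
Suppose $T$ has $f$ decoys, and $f'$ constraints at depth less than $r$. By Harris's inequality, no further decoy in $R$ meets those constraints with probability at least $e^{-cf'}-o(1)$. The ball is therefore $T$ with probability at least
$$c^fe^{-cf'}/|\mathrm{Aut}\,T|-o(1)=P(T)-o(1).$$
Since the $P(T)$ sum to one, these lower bounds are limits. The same argument applies to two distinct roots, and Chebyshev's inequality finishes the proof. ∎

Choose $\omega\to\infty$ slowly. Call a cell *tame* if its $\omega$-ball is a tree of nondegenerate decoys. Whp all but $o(m)$ cells are tame. A decoy containing a tame cell lies on no cycle shorter than $\omega$.

The *degree* of a cell is the number of decoys in $R$ containing it. A cell is *$\Delta$-crowded* if it or a neighbor has degree above $\Delta$. The limiting fraction of such cells is at most $(1+k^2c)\Pr[\mathrm{Poisson}(kc)\ge\Delta]$. Hence, for every $A>0$ and all sufficiently large constants $\Delta$,
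$$\text{whp at most } e^{-A\Delta}m \text{ cells are $\Delta$-crowded.}\tag{1}$$

*Proof of Theorem 3.1(1).* A non-root cell of the tree is filled if, at one of its $k-1$ constraints not met by its parent decoy, every child decoy contains a filled cell. The probability that $r$ levels do not suffice obeys
$$q_0=1,\qquad q_{r+1}=\bigl(1-e^{-cq_r^{k-1}}\bigr)^{k-1},$$
and $q_r$ also bounds this probability at the root. A positive fixed point $q$ would give $c=\lambda/(1-e^{-\lambda})^{(k-1)^2}$ with $\lambda=cq^{k-1}$. Thus $q_r\to0$ for $c<c_{\rm rule}$, and Lemma B.2 applies. ∎

## C From random boards to independent moves

**Theorem C.1** (From [Kee18, Theorems 2.6 and 2.7]). *The number of boards is $\bigl((1+o(1))N/e^{k-1}\bigr)^{N^2}$.*

The Latin square case is due to van Lint and Wilson, and the Sudoku upper bound to Luria.

Let $I$ be the set of role-1 constraints for Latin squares, and of role-4 constraints for Sudoku. Identify each cell with the member of $I$ that it owns. Then $R$ is a $p$-random subset of $I$, independent of $L$. Write $L_x$ for the move of $L$ meeting $x\in I$.

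Let $\mathbb P$ be the law of $(R,(L_x)_{x\in R})$. Under $\mathbb Q$, the set $R$ has the same law, but each $x\in R$ independently receives a uniform one of the $N$ moves meeting it.

**Lemma C.2.** *We have $D_{\rm KL}(\mathbb P\,\|\,\mathbb Q)=o(m)$. Consequently, $\mathbb Q(E)\le e^{-\Omega(m)}$ implies $\mathbb P(E)=o(1)$.*

*Proof.* Define
$$h(q)=N^{-2}\sum_{x\in I}H(L_x\mid S,L_S),$$
where $S$ is a $q$-random subset of $I\setminus\{x\}$. This function is nonincreasing. Revealing moves in the order of independent uniform labels, the chain rule and Theorem C.1 give
$$H(L_R\mid R)=N^2\int_0^ph,\qquad \int_0^1h=\ln N-(k-1)+o(1).$$

A nondegenerate decoy meeting $x$ is compatible with $L_S$ with probability $(1-q)^{k-1}$. Jensen's inequality gives
$$h(q)\le u(q):=\ln\bigl(1+2n+N(1-q)^{k-1}\bigr).$$
Since $\int_0^1u=\ln N-(k-1)+o(1)$, the nonnegative function $u-h$ has integral $o(1)$. For fixed small $\eta>0$ and large $N$,
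$$h(p)\ge\frac1\eta\int_\eta^{2\eta}h\ge\ln N+(k-1)\ln(1-2\eta)-o(1).$$
Thus $h(p)\ge\ln N-o(1)$, and the divergence is $m\ln N-H(L_R\mid R)=o(m)$. Finally, data processing gives $\mathbb P(E)\le(D_{\rm KL}+\ln2)/\ln(1/\mathbb Q(E))$. ∎

*Proof of Theorem 3.1(3).* Fix $0<\eta<\ln(c/e^{k-1})$. Consider outcomes consisting of $r=(1+o(1))m$ moves with disjoint constraints, where these constraints have at most $e^{\eta m}$ exact covers by moves. For each $r$, there are at most $\binom{N^2}{r}^ke^{\eta m}$ such outcomes. Each has $\mathbb Q$-probability $(p/N)^r(1-p)^{N^2-r}$. Their total probability is at most
$$\exp\bigl(m(k-1-\ln c+\eta+o(1))\bigr)=e^{-\Omega(m)}.$$
Lemma C.2 gives the bound on the number of solutions.

The number of decoys in $R$ has mean $(c+o(1))m$, and whp is at least $(c-o(1))m$ by Lemma B.2. It is therefore at most $2cm$ whp. With $a$ ambiguous cells, AM–GM bounds the number of solutions by $(1+2cm/a)^a$, so $a=\Omega(m)$. ∎

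## D Excluding distant solutions

A *trade* is the set of cells on which another solution differs from $L$. Every trade is 1-stuck.

**Lemma D.1.** *If $c<c_{\rm uniq}$ and $\varepsilon>0$, then whp $R$ contains no trade with at least $\varepsilon m$ cells.*

*Proof.* We use $k-1$ partitions $\mathcal P_i$ of $I$. For Latin squares, these are the rows and the columns. For Sudoku, they are the boxes, band classes and stack classes, in that order. Work under $\mathbb Q$. Fix $R$ satisfying (R5) and having $(1+o(1))d_i$ elements in each part $P\in\mathcal P_i$, where $d_i=p|P|$. Note that $\prod_id_i=cN$.

**Encoding a trade.** Let $T$ be a trade of size $t$, and put $t_P=|T\cap P|$. The replacement move meeting $x\in T$ has $k-1$ other constraints. Call their owners $\sigma_1(x),\dots,\sigma_{k-1}(x)$, in order of role. Each $\sigma_i$ is a permutation of $T$ preserving the parts of $\mathcal P_i$.

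For Latin squares, the original moves at $\sigma_1(x)$ and $\sigma_2(x)$ have the same digit. For Sudoku, they have the same row within their band, while those at $\sigma_1(x)$ and $\sigma_3(x)$ have the same column within their stack. Let $z_i$ count the cycles of $\sigma_1\sigma_i^{-1}$. Under $\mathbb Q$, these equalities have probability $N^{z_2-t}$ and $n^{z_2+z_3-2t}$, respectively. Both are at most $N^{-t}\sum_{i\ge2}N^{z_i}$.

Fixed points of $\sigma_i$, for $i\ge2$, are degenerate decoys. By (R3), we need only count permutations with at most $mN^{-1/7}$ of them. Call a cycle *proper* if it contains no such fixed point, and let $z_i'$ count the proper cycles. Then $N^{z_i}\le e^{o(m)}N^{z_i'}$.

**Removing the cycle weights.** We claim that
$$\sum_{\sigma_1,\sigma_i}N^{z_i'}\le e^{o(m)}\prod_{P\in\mathcal P_1\cup\mathcal P_i}t_P!.\tag{2}$$
Construct the two permutations cycle by cycle. Start at the least untraced element $x_0$, and alternately choose values of $\sigma_i^{-1}$ and $\sigma_1$. Over a complete run, the number of available values in a part $P$ passes through $t_P,\dots,1$.

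Parts of $\mathcal P_1$ and $\mathcal P_i$ intersect in at most one element, so a proper cycle takes at least four choices. Its last choice must be $x_0$. The preceding choice must lie in the $\mathcal P_1$-part of $x_0$, so it has at most one option. The choice before that lies in a different $\mathcal P_1$-part, by properness, and has at most $Q$ options by (R5).

Tag these three choices with weights $\lambda d_1$, $\lambda d_i$ and $\lambda d_1/Q$, respectively, where
$$\lambda^3=\frac{NQ}{d_1^2d_i}=o(1).$$
Their product is $N$. Give untagged choices weight one. At a step with $j$ available values in a part of $\mathcal P_l$, all tagged and untagged options together weigh at most $j+2\lambda d_l$. Dividing each step's weights by this bound gives a subprobability distribution on runs. The product of the divisors is the same for every complete run. Hence the left side of (2) is at most
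$$\prod_{l\in\{1,i\}}\ \prod_{P\in\mathcal P_l}\ \prod_{j=1}^{t_P}(j+2\lambda d_l).$$
Each innermost product is $t_P!\,e^{o(d_l)}$, and $\mathcal P_l$ has $m/d_l$ parts. This proves (2).

**Summing over sets.** Put $\alpha_P=t_P/|R\cap P|$ and $G_i=\prod_{P\in\mathcal P_i}\alpha_P^{t_P}$. By (2) and Stirling's formula, the expected number of encodings is at most
$$e^{o(m)}\sum_T\Bigl(\frac c{e^{k-1}}\Bigr)^t\prod_iG_i\ \le\ e^{o(m)}\sum_i\sum_T\Bigl(\frac c{e^{k-1}}\Bigr)^tG_i^{k-1}.$$
For fixed $i$, there are $e^{o(m)}$ profiles $(t_P)_{P\in\mathcal P_i}$. Each is realized by at most $\exp\bigl(\sum_Pt_PH_b(\alpha_P)/\alpha_P\bigr)$ sets, where $H_b$ is binary entropy in nats. A profile thus contributes at most $\exp\bigl(\sum_Pt_P(\ln c-\varphi(\alpha_P))\bigr)$, where
$$\varphi(\alpha)=(k-1)(1-\ln\alpha)-\frac{H_b(\alpha)}\alpha,\qquad \varphi'(\alpha)=\frac{-\ln(1-\alpha)-(k-1)\alpha}{\alpha^2}.$$
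The minimum of $\varphi$ is $\varphi(\alpha_k)=\ln c_{\rm uniq}$. The total over $t\ge\varepsilon m$ is therefore at most $e^{o(m)}(c/c_{\rm uniq})^{\varepsilon m}$. Lemmas C.2 and B.1 finish the proof. ∎

## E Excluding small stuck sets

Many small trades could still make most cells ambiguous. The following counting tool excludes this, and also drives the hardness proofs.

**Definition E.1.** A *derivation* builds a set of cells in steps. A *root* step adds one new cell. A *decoy* step takes a nondegenerate decoy with both old and new cells, and adds its new cells. Some decoy steps with exactly two old cells are designated *closing*. Such a step *loads* those cells onto the line given by their roles. The derivation is *$\theta$-light* if each line $\ell$ has at most $\theta p|\ell|$ cells loaded onto it.

**Lemma E.2.** *There is $C=C(c)\ge1$ with the following property for $\theta\le1$. Consider the sets of $t$ cells that satisfy (R2) and have a $\theta$-light derivation with $\rho$ roots and at least $g$ closing steps. The expected number of them contained in $R$ is at most*
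$$C^t\theta^g(em/\rho)^\rho.$$
*In particular, if $\tau,\gamma,\theta$ are positive constants with $C^\tau\theta^\gamma<1$, then whp $R$ has no $\theta$-light derivation with at most $\tau m$ cells, $O(m/\omega)$ roots and at least $\gamma m$ closing steps.*

*Proof.* Put the derivation in a canonical order. List the roots, then scan the list. On scanning $x$, perform every step whose old cells have all been scanned, with $x$ the last of them, and append its new cells. By induction on the original order, every step is performed.

Record the number of steps performed at each list position, the roles of the scanned and other old cells in each step, and which steps are closing. Also record the line types onto which each position is loaded. There are $e^{O(t)}$ such records.

Fix a record, and count the actual choices with a factor $p$ for each cell. The roots contribute $\binom{N^2}{\rho}p^\rho\le(em/\rho)^\rho$. Property (R2) passes to subsets, so a step with $i$ old cells besides $x$ contributes at most $4Np^i\cdot p^{k-1-i}=4c$. In a closing step, the second old cell is one of at most $\theta p|\ell|$ listed cells recorded as loaded onto $\ell$. By (F1), this step contributes at most $\theta pN\cdot p^{k-2}=\theta c$.

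Multiplying proves the first claim. The second follows by Markov's inequality, since the root factor is $e^{o(m)}$. ∎

**Lemma E.3.** *There are arbitrarily small constants $\varepsilon>0$ for which whp $R$ has no 1-stuck subset $U$ with $\varepsilon m\le|U|\le2\varepsilon m$.*

*Proof.* Take $\theta=e^{-A\Delta}$ and $\varepsilon=\theta^3$, choosing first $A$ and then $\Delta$ large. Suppose $U$ exists. Call a row or column *heavy* if it has more than $\theta pN$ cells of $U$. There are at most $2\theta^2N$ heavy rows and as many heavy columns. By (R4), at most $4\theta\varepsilon m+o(m)$ cells of $R$ lie in both.

Together with (1), this leaves at least $\varepsilon m/2$ cells $x\in U$ that are tame, are not $\Delta$-crowded, and have a row or column that is not heavy. For each, choose a decoy $w_x$ in $U$ meeting its role-1 constraint. Let $x'$ be the role-2 or role-3 cell of $w_x$ on that row or column.

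Color the cells of $U$ independently blue with probability $3/4$, and red otherwise. Form *blue components* using the nondegenerate decoys whose cells are all blue. Call $x$ *successful* if $x$ and $x'$ lie in blue components with at least $\omega/2$ cells, and the other cells of $w_x$ are red.

Since $U$ is stuck, every cell reached through one decoy has further decoys at its other $k-1$ constraints. Inside the tree around $x$, these give independent blue branching processes from $x$ and $x'$ that avoid $w_x$. Their mean offspring is $(k-1)^2(3/4)^{k-1}>1$. Thus $x$ succeeds with probability at least an absolute constant $\kappa>0$.

Fix a coloring with at least $\kappa\varepsilon m/2$ successes. The cells of each $w_x$ have degree at most $\Delta$, so we can keep $\kappa\varepsilon m/(4\Delta)$ successes whose decoys have disjoint red cells. Derive each large blue component from one root, designating no closing steps. Then add the retained $w_x$ as closing steps. This derivation is $\theta$-light and has $O(m/\omega)$ roots. It contradicts Lemma E.2 once $C^2e^{-A\kappa/4}<1$. ∎

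*Proof of Theorem 3.1(2).* Take $\varepsilon$ from Lemma E.3. By Lemma D.1, all trades have fewer than $\varepsilon m$ cells. If their union had at least $\varepsilon m$ cells, adding them one at a time would produce a 1-stuck set of the forbidden size. ∎

## F Robustness to adversarial guesses

From now on, the board is a Sudoku and $c=18$. Guesses concentrated on one line may unlock that whole line. We first bound how far this effect can spread. The *measure* of a set of cells is its size divided by $N^2$.

**Lemma F.1.** *For every sufficiently small constant $\beta>0$, the following holds whp. Any family of lines of total measure at most $50\beta^3$ is contained in a union of lines $V^*$ such that $V^*$ has measure at most $1/10$, and $|\ell\cap V^*|<\beta|\ell|$ for every line $\ell\not\subseteq V^*$.*

*Proof.* We first show that whp, for all unions of rows and of stack classes, with measures $\mu_1$ and $\mu_2$,
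$$\text{their intersection has measure at most }\mu_1\mu_2+o(1).\tag{3}$$
Under $\mathbb Q$, the number of sampled moves in the intersection is a sum of independent indicators with mean $\mu_1\mu_2m$. An excess of $\Omega(m)$ has probability $e^{-\Omega(m)}$, and there are $e^{o(m)}$ choices of unions. Lemma C.2 and (R4) give (3). The same holds for columns and band classes.

Call bands, stacks and digit classes *groups*, and call the other five line types *small*. Start by selecting the given lines, replacing any digit class by its band classes. Let $V$ be the union of everything selected. Repeatedly select an unselected group having at least a $\beta/20$ fraction in $V$. If there is none, select a small line not contained in $V$ having at least a $\beta$ fraction in $V$. The final set $V^*$ has the required property for lines.

Let $\mu$ and $\nu$ be the total measures of selected small lines and groups, counted with multiplicity. Initially $\mu=\mu_0\le50\beta^3$ and $\nu=0$. Each cell lies in three groups, and groups of different types intersect in product measure. Summing over selected groups gives
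$$\beta\nu/20\le3\mu+\nu^2.\tag{4}$$

When a small line $\ell$ is selected, each group containing it has less than a $\beta/20$ fraction in $V$. The cells of $\ell\cap V$ have four possible sources.

- Selected groups cover at most a $\nu$ fraction. Each misses $\ell$ or intersects it in product measure.
- If $\ell$ is a row, selected columns cover at most a $\mu$ fraction, and conversely.
- Intersections of rows with stack classes, or columns with band classes, contribute measure at most $\mu^2+o(1)$ over the whole process, by (3).
- Every other line type partitions a group containing $\ell$ into parts that meet $\ell$ equally. Each of these at most four types covers less than a $\beta/20$ fraction.

Summing over selected small lines gives
$$(4\beta/5-\mu-\nu)(\mu-\mu_0)\le\mu^2+o(1).\tag{5}$$
Each selection changes $\mu$ or $\nu$ by $o(1)$. Consider the first time that $\mu>200\beta^3$ or $\nu>30000\beta^2$. For small $\beta$, (5) gives $\mu\le\mu_0+O(\beta^5)<200\beta^3$, and (4) then gives $\nu\le120\mu/\beta<30000\beta^2$. This is a contradiction. Thus $V^*$ has measure $O(\beta^2)$. ∎

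**Lemma F.2.** *Let $F$ be a connected family of nondegenerate decoys with cell set $X$. Suppose any two share at most one cell, and each cell lies in at most $\Delta$ of them. Then $X$ has a derivation using $F$, with one root and at least $(3|F|-|X|)/(6\Delta)$ closing steps.*

*Proof.* Perform a closing step whenever possible, and otherwise any decoy step. At most $|X|/3$ steps have exactly one old cell. Each remaining decoy has exactly two old cells at some time, since other steps add its cells one at a time. It leaves that state during a closing step, because those have priority. A closing step adds two cells and so affects at most $2\Delta$ decoys. With $g$ closing steps, we get $|F|\le|X|/3+2\Delta g$. ∎

**Lemma F.3.** *There are constants $\Delta$ and $\delta_0>0$ such that whp the following holds. For every $Z$ with $|Z|\le\delta_0m$, the set $R\setminus Z$ contains a 2-stuck set of at least $m/2$ tame cells, all of degree at most $\Delta$.*

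*Proof.* Set $\beta=e^{-A\Delta}$ and $\delta_0=\beta^5$, choosing first $A$ and then $\Delta$ large.

**An almost stuck set.** Put $K_0=R$. Let $K_{r+1}$ consist of the cells of $K_r$ whose constraints each have at least seven decoys in $K_r$. On the Poisson tree, using only child decoys bounds the survival probability from below by
$$q_0=1,\qquad q_{r+1}=\Pr[\mathrm{Poisson}(18q_r^3)\ge7]^4.$$
Since $18(0.98)^3>16.9$ and $\Pr[\mathrm{Poisson}(16.9)\le6]<0.005$, all $q_r\ge0.98$. By Lemma B.2 and the pigeonhole principle, whp some $r\le2\beta^{-5}$ has
$$|K_r|\ge0.97m,\qquad |K_r\setminus K_{r+1}|\le\beta^5m.$$
Enlarge $Z$ by $K_r\setminus K_{r+1}$ and all crowded or non-tame cells. By (1), now $|Z|\le4\beta^5m$.

**A removal process.** Maintain a set $Y$ of cells, a family $F$ of decoys with cell set $X$, and a union $V$ of lines. All start empty. Write $U=K_r\setminus(Z\cup Y\cup V)$.

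While $U$ is not 2-stuck and $|Y|<\beta^4m$, choose $y\in U$ with a constraint having at most one decoy in $U$. At least six of that constraint's decoys in $K_r$ meet $Z\cup Y\cup V$. There are two cases.

- *Type I:* five of them meet $V$.
- *Type II:* otherwise, two avoid $V$ and meet $Z\cup Y$. Add these two to $F$.

Add $y$ to $Y$. Then repeatedly add to $V$ any line $\ell$ with $|X\cap\ell|>\beta p|\ell|$ or $|V\cap\ell|>\beta|\ell|$.

Since $|X|\le7|Y|$, the lines meeting the first condition have total measure at most $6|X|/(\beta m)\le50\beta^3$. Thus $V$ stays inside the set $V^*$ of Lemma F.1. By (R4), $|U|\ge m/2$ throughout. It remains to show that $|Y|$ cannot reach $\beta^4m$.

**Few cells have type I.** The values of $V$ between iterations form an increasing chain starting at $\emptyset$. Each member covers at most a $\beta$ fraction of every line it does not contain. There are $\exp(O(N^{3/2}\log N))=e^{o(m)}$ such chains.

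Fix one, and let $V(y)$ be its last member not containing $y$. A *star* at $y$ consists of five nondegenerate decoys meeting one constraint of $y$, sharing only $y$, and each meeting $V(y)$. By (F1), each constraint of $y$ has at most $3\beta N$ decoys meeting $V(y)$. The expected number of stars in $R$ is therefore at most $M=4(54\beta)^5m$.

The probability of $s$ cell-disjoint stars is at most $M^s/s!$, which is $e^{-\Omega(m)}$ for $s=\lceil3M\rceil$. Whp, no chain has that many. Every type I cell is the center of a star with 16 cells, each of degree at most $\Delta$. Selecting disjoint stars greedily shows that there are $O(\Delta M)$ type I cells. For large $\Delta$, this is at most $\beta^4m/10$.

**Type II cells create too many cycles.** Suppose $|Y|\ge\beta^4m$, so at least $0.9|Y|$ cells have type II. Put $W=X\cap(Z\cup Y)$. A decoy chosen by $j$ cells contains at least $j+1$ cells of $W$, since it already met $Z\cup Y$ when first chosen. Therefore
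$$3|F|-|X|\ \ge\ \sum_{w\in F}(|w\cap W|-1)-|W|\ \ge\ 1.8|Y|-|Y|-|Z|\ \ge\ 0.7\beta^4m.$$

Discard the components of $F$ whose contribution to $3|F|-|X|$ is not positive. Each remaining component contains a cycle. Every decoy of $F$ contains a tame cell, so there are $O(m/\omega)$ such components. Lemma F.2 gives a derivation with at most $8\beta^4m$ cells and at least $\beta^4m/(9\Delta)$ closing steps.

This derivation is $2\beta$-light. Indeed, a decoy that loads $\ell$ avoided $V$ when chosen, so $\ell\not\subseteq V$ at that time. The last iteration starting with $\ell\not\subseteq V$ ends with $|X\cap\ell|\le\beta p|\ell|+7$. We have contradicted Lemma E.2, provided $2C^8e^{-A/9}<1$. ∎

*Proof of Theorem 4.1.* Generate the visiting order from independent uniform labels, and let $R$ be the cells with label at most $p=(18/N)^{1/3}$. If the generator refuses to erase $x\in R$, there is another solution that differs from $L$ at $x$ and only within $R$. Hence the final blank set contains every unambiguous cell of $(L,R)$.

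Since $18<c_{\rm uniq}$, only $o(m)$ cells of $R$ are ambiguous. Given any set $G$ of at most $\delta_0m/2$ guesses, apply Lemma F.3 to $G$ together with the ambiguous cells. A nonempty stuck set remains blank, so $G$ is not a backdoor. ∎

## G The cost of a wrong guess

Keep $R$, $\Delta$ and $\delta_0$ from Appendix F. Consider connected families $F$ of decoys in $R$ whose cells are all tame and of degree at most $\Delta$. Call such a family on $t$ cells *dense* if $3|F|-t\ge t/(400\Delta)$.

**Lemma G.1.** *For some constant $\theta>0$, whp only $o(m)$ cells lie in dense families with at most $\theta pn$ cells.*

*Proof.* Lemma F.2 gives a derivation with one root and at least $\eta t$ closing steps, where $\eta=1/(2400\Delta^2)$. It is $(t/pn)$-light, because every line has at least $n$ cells. By Lemma E.2, on the event (R2) the expected number of cells involved is at most
$$em\sum_{t\le\theta pn}t\,C^t(t/pn)^{\eta t}.$$
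Choose $\theta$ with $C\theta^\eta\le1/2$. Each summand is at most $t2^{-t}$ and tends to zero for fixed $t$. The sum is therefore $o(1)$. ∎

Call a cell of $R$ *good* if it is tame, has degree at most $\Delta$, is unambiguous in $(L,R)$, and lies in no family from Lemma G.1.

**Lemma G.2.** *Let $U$ be a 2-stuck set of good cells, and let $w$ be a decoy in $U$. Every resolution refutation of the puzzle $(L,U)$ with $w$ played has size $2^{\Omega(N^{1/6})}$.*

*Proof.* Fix all non-candidate variables according to $L$, which does not lengthen a refutation. Let $\Gamma$ be the incidence graph of the remaining variables and constraints. Its degrees are bounded, and every constraint has at least three variables. For a set $S$ of constraints, let $\Gamma_S$ be the subgraph on $S$ and the variables shared by at least two of its members. Put $s_0=\theta pn/(4\Delta)=\Theta(N^{1/6})$.

**Small systems have few cycles.** Suppose $\Gamma_S$ is connected and $|S|\le s_0$. If it contains no decoy, it is a tree. Otherwise, contract each correct move with its neighbors. This preserves the cycle rank (edges minus vertices plus one). The result is a subgraph of the incidence graph of a connected family $F$ of decoys on $t\le4\Delta|S|$ good cells. Since $F$ is not dense, the cycle rank is at most
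$$3|F|-t+1\le|S|/100+1.\tag{6}$$
If $|S|\le48$, then $\Gamma_S$ is a tree by tameness.

**Small contradictions need many assigned variables.** Let $S$, with $|S|\le s_0$, be minimally unsatisfiable under a partial assignment. Suppose $v$ assigned variables occur in $S$. We claim that
$$|S|\le48v.\tag{7}$$
This is clear for $|S|=1$, so assume $|S|\ge2$. Minimality makes $\Gamma_S$ connected. Call a constraint *touched* if it contains an assigned variable. There are $b\le4v$ of these.

Every leaf is touched, since otherwise its private variables could extend any solution of the other constraints. Also, two untouched constraints of degree two cannot be joined by a variable of degree two. If they were, we could solve the others, set that variable to zero, and satisfy both using their private variables.

Call a vertex *special* if it is touched or has degree at least three. By (6), $\sum(\deg-2)\le|S|/50$. There are at most $b$ leaves, so the special vertices have total degree
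$$D\le3(|S|/50+b)+2b.$$
Each non-special constraint reaches a special vertex either directly or through a variable of degree two. The final edges of these paths are distinct. Thus $|S|\le2D$, giving $|S|\le12b$ and proving (7).

**A random restriction.** Flag each variable independently with probability $1/2$. A flagged variable becomes a *site* if neither $w$ nor another flagged variable is within distance 1000 in $\Gamma$. Give the sites independent uniform values, and make $w$ an additional site with value one. Call this assignment $\pi$.

If $\Gamma_S$ is connected, then at most $\max(1,|S|/250)$ sites occur in $S$. Indeed, when there are at least two, choose a constraint containing each. The radius-499 balls around them in $\Gamma_S$ are disjoint, and each has at least 250 constraints.

By (7), a minimally unsatisfiable set under $\pi$ of size at most $s_0$ would have at most one site and at most 48 constraints. It would be a tree with at most one prescribed variable, which can be satisfied by working outwards. Hence every set of at most $s_0$ constraints is satisfiable under $\pi$.

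Define the *complexity* of a clause as the least number of constraints that imply it under $\pi$. Initial clauses have complexity at most one, complexity is subadditive under resolution, and the empty clause has complexity above $s_0$. Some clause $B$ of the refutation therefore has complexity in $(s_0/2,s_0]$. It is not satisfied by $\pi$.

Extend $\pi$ to falsify $B$, and apply (7) to a smallest implying set $S$. This gives
$$|S|\le48\bigl(|B|+1+|S|/250\bigr),$$
so $B$ has at least $s_0/200$ variables for large $N$.

Any fixed clause this wide contains $\Omega(s_0)$ variables at distance more than 2000 from each other and from $w$. Each independently becomes a site satisfying the clause with probability $\Omega(1)$. The clause is thus left unsatisfied with probability $e^{-\Omega(s_0)}$. Every $\pi$ leaves some wide clause unsatisfied, so the refutation has $e^{\Omega(s_0)}$ clauses. ∎

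*Proof of Theorem 4.2.* All good cells are blank in the generated puzzle. By Theorem 3.1(2) and Lemmas F.3 and G.1, whp every set $G$ of at most $\delta_0m/2$ cells is avoided by a 2-stuck set $U_G$ of at least $m/2>N^{5/3}$ good cells.

While all of $U_G$ is blank, each of its cells has two decoys in $U_G$ meeting its role-1 constraint. Both are traps for small enough $\delta$: a refutation of the current puzzle restricts to one for $(L,U_G)$, so Lemma G.2 applies. Correct guesses in $G$ and rule applications leave $U_G$ blank. This proves part 1.

For part 2, let $G$ be the cells that had two traps when they were guessed. Suppose $|G|\le\delta_0m/2$, and consider the first cell of $U_G$ to be filled. It must be guessed, and it has two traps at that moment. It therefore belongs to $G$, a contradiction.

For part 3, follow the correct branch of the search. At each guess from part 2, the correct digit precedes both traps with conditional probability $1/3$. Except with probability $3^{-\delta N^{5/3}}$, the search enters a trap and must refute it before continuing. ∎
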